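# The price of pointwise adaptation from linear statistics under heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function of unknown pointwise Hölder regularity is to be estimated at one point, from $n$ equidistant observations with i.i.d. errors of bounded variance. We determine what is lost when the estimator is an arbitrary function of $D$ linear statistics fixed in advance. For $1\ll D\ll(\log n/\log\log n)^2$ the optimal price of adaptation is $n^{(\kappa+o(1))/\sqrt D}$ with an explicit constant $\kappa$. The upper bound is uniform in the noise law, and the lower bound already holds for one known, smooth and symmetric law. Under that law every rule that uses only the values of local means over geometric bandwidths loses a factor $\exp(c\sqrt{\log n})$, whereas local medians lose only a logarithmic factor. Lepski's rate is attainable uniformly in the noise law if and only if $D\gtrsim(\log n)^2$.

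*Mathematics Subject Classification.* Primary 62G08; secondary 62C20, 62G20, 62G35.

## 1 Introduction

Suppose that we observe
$$Y_i=g(i/n)+\varepsilon_i,\qquad i=1,\dots,n,$$
and want to estimate $\theta=g(0)$. The errors are i.i.d. with a law $F$ from the class $\mathcal F$ of centred distributions of variance at most one. Regularity is imposed only at the point of interest. We index the smoothness $s\in(0,1]$ by the rate exponent $\beta=s/(2s+1)$ and put
$$\mathcal G_\beta=\{g:[0,1]\to\mathbb R\;:\;|g(0)|\le1,\ |g(y)-g(0)|\le y^s\text{ for all }y\}.$$
Fix $0<\beta_0<\beta_1\le1/3$ and $r\ge1$. The *price of adaptation* of an estimator is
$$\Lambda(\hat\theta,F)=\sup_{\beta_0\le\beta\le\beta_1}\ \sup_{g\in\mathcal G_\beta}\ n^\beta\,\mathbb E\big[|\hat\theta-\theta|^r\big]^{1/r}.$$

For Gaussian errors a logarithmic price is unavoidable, and comparing $O(\log n)$ kernel estimators gives the rate $(\log n/n)^\beta$, see Lepski (1990) and Lepski and Spokoiny (1997). Reiß, Rozenholc and Cuenod (2009), henceforth RRC, obtain this rate for local M-estimators under a moderate deviation condition. They suspect that this condition is a serious obstacle for linear base estimators. They also argue that a selection rule should use more than the values of the base estimators. Neither point is supported there by a risk lower bound. Our aim is to prove sharp bounds of this kind for linear base estimators.

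We say that an estimator has *rank $D$* if $\hat\theta=\Psi(AY)$, where $A$ is a deterministic $D\times n$ matrix and $\Psi$ is measurable. This covers every way of selecting among, aggregating or thresholding $D$ given kernel estimators, local polynomial fits or wavelet coefficients.

**1.1 Example.** Let $U_k=[0,N_k/n]$ with integers $1\le N_0<\dots<N_K\le n$, and let $\tilde\theta_k$ be the sample mean over $U_k$. The $\tilde\theta_k$ carry the same information as the means over the *rings* $U_0,U_1\setminus U_0,\dots,U_K\setminus U_{K-1}$. For these base estimators Lepski's rule and the rule of RRC have rank $K+1$, whatever their critical values. We call the windows *geometric* if $N_K\asymp n$ and $q_1N_k\le N_{k+1}\le q_2N_k$ for fixed $q_2\ge q_1>1$.

Our main result is that for $D\to\infty$ with $D=o((\log n/\log\log n)^2)$
$$\inf_{\hat\theta\text{ of rank }D}\ \sup_{F\in\mathcal F}\Lambda(\hat\theta,F)=n^{(\kappa+o(1))/\sqrt D},\qquad \kappa^2=4r\int_{\beta_0}^{\beta_1}\frac{\beta^2(\beta_1-\beta)}{1+\beta}\,d\beta. \tag{1.1}$$
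The same formula holds for a single known $F$ with a regular density whose variance is barely finite. For the usual choice $D\asymp\log n$ the price exceeds every power of $\log n$.

It is well known that robust methods can avoid losses due to heavy tails. Brown, Cai and Zhou (2008) threshold binned medians. Chichignoud and Lederer (2014) obtain pointwise adaptation under symmetric noise without moments, and Li and Neykov (2026) give minimax $L^2$-rates under a variance bound. Limitations of linear statistics have been studied for particular methods, for instance by Averkamp and Houdré (2005) for soft thresholding and by Catoni (2012) for the sample mean. The lower bounds of Devroye et al. (2016) concern unrestricted estimators of a mean, and those of Minton and Price (2014) concern recovering a coordinate from linear measurements. We know of no earlier bound that separates all estimators of rank $O(\log n)$ from Lepski's rate under finite variance.

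Section 2 explains the mechanism and constructs an estimator, whose risk is bounded in Section 3. Section 4 proves the matching lower bound for arbitrary matrices $A$. Section 5 treats Example 1.1, where the lower bound extends to ordinary Hölder balls, and finds the rank needed for Lepski's rate. Two proofs are deferred to Section 6.

## 2 The procedure

### 2.1 Main ideas

Throughout, $\ell=\log n$ and $n$ is large. The basic difficulty is that one outlier per ring can imitate a signal. This already shows for step functions. Let $V_j(g)$ be the oscillation of $g$ on $U_j$. The next result is proved in Section 6.1.

**2.1 Proposition.** *Let $F\in\mathcal F$ have a bounded density with $f(x)\ge c(1+|x|)^{-\alpha}$ for some $c,\alpha>0$. Take geometric windows with $\log N_0=o(\sqrt\ell)$. There is $c'>0$ such that for every function $\hat\theta$ of $\tilde\theta_0,\dots,\tilde\theta_K$, some $g\in\{0,\mathbf 1_{U_0},\dots,\mathbf 1_{U_K}\}$ satisfies*
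$$\mathbb E|\hat\theta-\theta|\ge e^{c'\sqrt{\log n}}\min_j\big(V_j(g)+N_j^{-1/2}\big).$$

Student errors with any number of degrees of freedom above two are covered after rescaling. Hence no polynomial moment condition can replace the moderate deviation condition in Corollary 4.4 of RRC, however the selection from the local means is made.

The following heuristics lead to (1.1). To be efficient at $g=0$, an estimator may mistake noise for a signal of height $\Delta\approx n^{-\beta}$ only with probability about $n^{-r(\beta_1-\beta)}$. This is the superefficiency argument of Lepski (1990) and Brown and Low (1996). On $\mathcal G_\beta$, an average of $m$ observations near zero has accuracy
$$\delta_\beta(m)=\max\{m^{-1/2},(m/n)^s\}.$$
An outlier of size $m\Delta$ may occur in the block with probability about $1/(m\Delta^2)$. It then moves the average to within $\delta_\beta(m)$ of $\Delta$ with probability about $\delta_\beta(m)/\Delta$. Each block with $\delta_\beta(m)\le\Delta$ therefore contributes $\log(m\Delta^3/\delta_\beta(m))$ to the logarithmic confidence. The $D$ blocks must be spread over the scales so that these contributions reach $r(\beta_1-\beta)\ell$ for every $\beta$.

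We now fix notation. Until the end of Section 4 we assume
$$D\to\infty,\qquad D=o\big((\ell/\log\ell)^2\big). \tag{2.1}$$
For a constant $\lambda>0$ set
$$a=\lambda\ell/\sqrt D,\qquad \Delta_\beta=e^an^{-\beta},$$
so that $\log\ell=o(a)$ and $a=o(\ell)$. Call $m$ *active* for $\beta$ if $\delta_\beta(m)\le\Delta_\beta$. Put $\gamma_\beta(m)=\log(m\Delta_\beta^3/\delta_\beta(m))$ for active $m$, and $\gamma_\beta(m)=0$ otherwise.

For $m=n^{2\beta}e^{az}$ we have $\delta_\beta(m)=n^{-\beta}e^{a\max(-z/2,\,sz)}\ge n^{-\beta}$. Thus $m$ is active exactly when $-2\le z\le1/s$, and
$$\gamma_\beta(m)=a\,c_\beta(z),\qquad c_\beta(z)=\big(3+z-\max(-z/2,sz)\big)\mathbf 1_{[-2,1/s]}(z). \tag{2.2}$$
Since $2+1/s=1/\beta$,
$$0\le c_\beta\le\frac1\beta,\qquad \int c_\beta(z)\,dz=\frac2{v(\beta)}\quad\text{with}\quad v(\beta)=\frac{4\beta^2}{1+\beta}. \tag{2.3}$$
Note that $\kappa^2=r\int_{\beta_0}^{\beta_1}v(\beta)(\beta_1-\beta)\,d\beta$.

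### 2.2 The algorithm

Let $\lambda>\kappa$. Then there are $\tau\in(0,1)$ and a continuous positive probability density $p$ on $[\beta_0/2,2/5]$ with
$$\lambda^2p(\beta)/v(\beta)\ge r(\beta_1-\beta)+4\tau\qquad\text{on }[\beta_0,\beta_1].$$
Fix $0<\zeta\le\beta_0\tau$ and put $\eta=\zeta^2/r$ and $k_0=\lfloor\zeta\ell/a\rfloor$.

Let $\mu_j$ be the $j/D$-quantile of $p$ and $m_j=\lceil n^{2\mu_j}\rceil$. Starting at $i=1$, cut consecutive blocks of lengths $m_1\le\dots\le m_D$ from the sample. They fit because $Dm_D=o(n)$. On a block of length $m$ use the weights
$$w_i=\frac{2i}{m(m+1)},\qquad i=1,\dots,m,$$
and let $Z_j$ be the weighted average over block $j$. The unequal weights spread out the effect of an outlier even when $F$ has atoms.

Let $J_\beta$ be the set of $j$ with $m_j$ active for $\beta$. Call $t\in[-1,1]$ *compatible* with $\beta$ if
$$|Z_j-t|\le e^{\zeta a}\delta_\beta(m_j)\quad\text{for all but at most }k_0\text{ indices }j\in J_\beta.$$
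We use two intervals for each $\beta$:

- The wide interval $I_\beta$ has centre $\operatorname{med}(Z_j,\,j\in J_\beta)$ and half-length $n^{\eta-\beta}$.
- The narrow interval $I'_\beta$ is centred at the smallest compatible value and has half-length $e^{2\zeta a}\Delta_\beta$. If no value is compatible, $I'_\beta=\mathbb R$.

They are combined by the intersection rule of Goldenshluger and Nemirovski (1997):

1. Start with the interval $[-1,1]$.
2. For the grid points $\beta=\beta_0,\beta_0+1/\ell,\dots$ not exceeding $\beta_1$, intersect first with $I_\beta$ and then with $I'_\beta$. Stop before the first step that would give the empty set.
3. Let $\hat\theta$ be the midpoint of the remaining interval.

This estimator has rank $D$ and does not depend on $F$.

## 3 Error analysis

### 3.1 A single block

The heuristic probability from Section 2.1 is a valid upper bound for every noise law.

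**3.1 Lemma.** *Let $F\in\mathcal F$ and $\xi=\sum_{i\le m}w_i\varepsilon_i$. If $\delta\ge m^{-1/2}$ and $2\delta\le|u|\le3$, then, with an absolute constant $C$,*
$$\mathbb P(|\xi-u|\le\delta)\le\frac{C\delta}{m|u|^3}.$$

*Proof.* We may assume $u>0$. Put $R=mu/6$ and note that $w_i\le2/m$ and $\sum w_i^2\le2/m$. The inequality of Fuk and Nagaev (1971) states that independent centred variables $X_i$ with total variance at most $B^2$ satisfy
$$\mathbb P\Big(\sum X_i\ge x,\ \max X_i\le y\Big)\le\big(eB^2/(xy)\big)^{x/y},\qquad x,y>0.$$
With $x=u/2$ and $y=u/3$ it gives
$$\mathbb P\big(|\xi-u|\le\delta,\ \max\varepsilon_i\le R\big)\le\big(12e/(mu^2)\big)^{3/2}\lesssim\delta/(mu^3).$$

For the remaining event let $\xi^{(i)}=\xi-w_i\varepsilon_i$. Independently of $\xi^{(i)}$, we have $|w_i\varepsilon_i|\le4/m\le4\delta$ with probability at least $3/4$. Hence
$$\begin{aligned}\sum_i\mathbb P(\varepsilon_i>R,\ |\xi-u|\le\delta)&=\sum_i\int_{x>R}\mathbb P(|\xi^{(i)}+w_ix-u|\le\delta)\,F(dx)\\&\le\frac43\int_{x>R}\mathbb E\,\#\{i:|\xi+w_ix-u|\le5\delta\}\,F(dx).\end{aligned}$$
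For $x>R$ the points $w_ix$ are at least $u/(6m)$ apart. Since $m\delta\ge1$, the count is at most $1+60m\delta/u\le63m\delta/u$. Finally, $\mathbb P(\varepsilon_1>R)\le36/(mu)^2$. ∎

### 3.2 Coverage of the intervals

**3.2 Proposition.** *For large $n$, uniformly in $\beta\in[\beta_0,\beta_1]$, $g\in\mathcal G_\beta$ and $F\in\mathcal F$,*
$$\mathbb P(\theta\notin I_\beta)\le n^{-r},\qquad\mathbb P(I'_\beta=\mathbb R)\le n^{-r\eta},\qquad\mathbb P(\theta\notin I'_\beta)\le n^{-r(\beta_1-\beta)-2\tau}.$$

*Proof.* Write $\Delta=\Delta_\beta$, $\delta_j=\delta_\beta(m_j)$ and $\gamma_j=\gamma_\beta(m_j)$. In the variable $z$ of (2.2), consecutive active block lengths are $(1+o(1))\,2\ell/(aDp(\beta))$ apart. This spacing has order $D^{-1/2}$. So $|J_\beta|\asymp\sqrt D$, and by (2.3) a Riemann sum gives
$$\sum_{j\in J_\beta}\gamma_j=(1+o(1))\frac{a^2Dp(\beta)}{\ell\,v(\beta)}\ge\big(r(\beta_1-\beta)+4\tau-o(1)\big)\ell. \tag{3.1}$$
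Block $j$ lies in $\{1,\dots,Dm_j\}$, so the bias of $Z_j$ is at most $D\delta_j$. Thus $\mathbb E(Z_j-\theta)^2\le3D^2\delta_j^2$. The $Z_j$ are independent, and $D=e^{o(a)}$.

For $j\in J_\beta$, Markov's inequality yields $\mathbb P(|Z_j-\theta|>n^{\eta-\beta})\le n^{-\eta}$. If $\theta\notin I_\beta$, at least half of these events occur. This has probability at most $(2n^{-\eta/2})^{|J_\beta|}\le n^{-r}$.

If $I'_\beta=\mathbb R$, then $\theta$ is not compatible. This has probability at most
$$(3D^3e^{-2\zeta a})^{k_0+1}\le e^{-\zeta a(k_0+1)}\le n^{-\zeta^2}=n^{-r\eta}.$$

If $\theta\notin I'_\beta$, some compatible $t$ has $|t-\theta|>e^{2\zeta a}\Delta$. Round $t-\theta$ away from zero to a multiple $u$ of $n^{-\beta}$. Then $e^{2\zeta a}\Delta<|u|\le3$, and for all but at most $k_0$ indices $j\in J_\beta$
$$|Z_j-\mathbb EZ_j-u|\le(e^{\zeta a}+D+1)\delta_j\le2e^{\zeta a}\delta_j.$$
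For fixed $u$ and $j$, Lemma 3.1 bounds the probability of this inequality by
$$2Ce^{\zeta a}(\Delta/|u|)^3e^{-\gamma_j}\le(\Delta/u)^2e^{-\gamma_j}.$$
The exceptional indices remove at most $k_0a/\beta_0\le\tau\ell$ from the sum (3.1). In particular, at least one index remains. There are at most $2^{|J_\beta|}=n^{o(1)}$ exceptional sets, and $\sum_u(\Delta/u)^2\lesssim e^a=n^{o(1)}$. Independence and a union bound give the probability bound $n^{-r(\beta_1-\beta)-3\tau+o(1)}$. ∎

### 3.3 Total risk bound

**3.3 Theorem.** *Under (2.1), the estimator of Section 2.2 satisfies*
$$\sup_{F\in\mathcal F}\Lambda(\hat\theta,F)\lesssim n^{(1+2\zeta)\lambda/\sqrt D}.$$

*Proof.* The classes $\mathcal G_\beta$ decrease in $\beta$, and one grid step changes $n^\beta$ by the factor $e$. So it suffices to take $g\in\mathcal G_\beta$ with $\beta$ on the grid. Among the intervals with index $\beta'\le\beta$, consider the first that misses $\theta$. Both $\theta$ and $\hat\theta$ belong to all earlier intervals.

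If that interval is wide, we use $|\hat\theta-\theta|\le2$. If it is $I'_{\beta'}$, then $|\hat\theta-\theta|\le2n^{\eta-\beta'}$. If no interval misses $\theta$, then $\hat\theta$ and $\theta$ both lie in $I_\beta\cap I'_\beta$. Proposition 3.2 therefore gives
$$2^{-r}\,\mathbb E|\hat\theta-\theta|^r\le\ell n^{-r}+\sum_{\beta'\le\beta}n^{r(\eta-\beta')}n^{-r(\beta_1-\beta')-2\tau}+n^{r(\eta-\beta)}n^{-r\eta}+(e^{2\zeta a}\Delta_\beta)^r.$$
Since $r\eta\le\tau$, the first three terms are $O(n^{-r\beta})$. The last equals $e^{r(1+2\zeta)a}n^{-r\beta}$. ∎

**3.4 Remark.** We shall also use a simpler version. Suppose that each grid point $\beta$ has one interval of deterministic half-length $\rho_\beta$, which misses $\theta$ with probability at most $n^{-r}$ on $\mathcal G_\beta$. The same argument bounds the $L^r$-risk of the intersection rule on $\mathcal G_\beta$ by $2\rho_\beta+2\ell/n$.

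## 4 The lower bound

**4.1 Assumption.** The law $F\in\mathcal F$ has an absolutely continuous density $f$ with finite Fisher information $\mathcal I$, and for some $c,\nu>0$
$$f(x)\ge c\,(1+|x|)^{-3}\big(\log(e+|x|)\big)^{-\nu}.$$

A smooth symmetric example is a rescaling of the density proportional to $(e+x^2)^{-3/2}(\log(e+x^2))^{-2}$.

### 4.1 From arbitrary matrices to blocks

The rows of $A$ may overlap, oscillate and mix all scales. They might also act as parity checks that expose outliers. We show that they nevertheless behave like $D$ block averages, up to powers of $\ell$. Below, $|\cdot|$ is the Euclidean norm, $e_i$ is the $i$-th unit vector and $\mathbf 1=(1,\dots,1)^\top$.

The tool is the change of density of Lewis (1978). If finitely many non-zero vectors $a_i$ span a Euclidean space, there is an invertible map $Q$ with
$$Qa_i=\pi_iu_i,\qquad\pi_i>0,\qquad|u_i|=1,\qquad\sum_i\pi_iu_iu_i^\top=\mathrm{Id}. \tag{4.1}$$
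To see this, minimise $\sum_i|Qa_i|-\log|\det Q|$ and differentiate along $(\mathrm{Id}+tH)Q$. It follows that $\pi_i\le1$ and that $\sum\pi_i$ equals the dimension.

**4.2 Lemma.** *Let $A$ be a $D\times n$ matrix of rank $D\le\ell^2$. There are numbers $m_1,\dots,m_n\in[1,\infty]$ with $\sum1/m_i=D$ and a random set $T$ of $D$ indices such that*
$$\mathbb P(S\subset T)\le\prod_{i\in S}m_i^{-1}\qquad\text{for all }S\subset\{1,\dots,n\}. \tag{4.2}$$
*With probability at least $1-3/\ell$, the set $T$ is* regular *in the following sense. There are $b_i\in\mathbb R$ and $\varphi^i\in\mathbb R^n$, $i\in T$, with*
$$A\mathbf 1=\sum_{i\in T}b_iA\varphi^i,\qquad A\varphi^i=m_iAe_i, \tag{4.3}$$
$$|b_i|\le\ell^9,\qquad|\varphi^i|\le\ell^9\sqrt{m_i},\qquad|\varphi^i_j|\le\ell^9(j/m_i)^s\quad\text{for all }j\text{ and }s\in(0,1]. \tag{4.4}$$

For disjoint block averages, think of $T$ as one random point per block, of $m_i$ as the block length and of $\varphi^i$ as the indicator of the block.

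*Proof.* Zero columns receive $m_i=\infty$ and are ignored. Apply (4.1) to the other columns $a_i$ and put $m_i=1/\pi_i$. The assertion is unchanged when $A$ is replaced by $QA$, so assume $a_i=\pi_iu_i$.

*The random set.* Write $\pi_T=\prod_{i\in T}\pi_i$ and draw a set $T$ of size $D$ with probability $\pi_T\det(u_i,\,i\in T)^2$. These numbers sum to one by the Cauchy–Binet formula. This is the determinantal measure of the projection matrix $(\sqrt{\pi_i\pi_j}\langle u_i,u_j\rangle)_{i,j}$. So $\mathbb P(S\subset T)$ is the principal minor on $S$ of that matrix, see Lyons (2003). Hadamard's inequality gives (4.2).

*The coefficients.* The vector $y=A\mathbf 1$ has norm at most $D$. Expand it as $y=\sum_{i\in T}b_iu_i$. By Cramer's rule and the Cauchy–Binet formula,
$$\mathbb E\sum_{i\in T}b_i^2\le D\sum_{|T'|=D-1}\pi_{T'}\det\big(y,(u_j)_{j\in T'}\big)^2=D\big(\det(\mathrm{Id}+yy^\top)-1\big)\le D^3.$$
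Hence $\max|b_i|\le\ell^9$ except with probability $\ell^{-12}$.

*The vectors.* For integers $k\ge0$ let
$$L_k=\{j:\ 2^k\le m_j<2^{k+1},\ m_j\le\ell^4j\}.$$
At most $2\ell$ of these sets are non-empty, and $|L_k|\le2^{k+1}D$. The indices outside their union have total $\pi$-mass at most $\sum_j(\ell^4j)^{-1}\le(1+\ell)\ell^{-4}$.

For each $k$, apply (4.1) again to the columns $(a_j)_{j\in L_k}$ within their span. This gives $Q_ka_j=\pi'_ju'_j$ with $\sum_{j\in L_k}\pi'_j\le D$. Call $i\in L_k$ good if $\pi'_i\le\ell^4\pi_i$. The other indices of $L_k$ have $\pi$-mass at most $D\ell^{-4}\le\ell^{-2}$. By (4.2), all elements of $T$ are good except with probability $2/\ell+(1+\ell)\ell^{-4}$.

For good $i\in L_k$ put
$$\varphi^i_j=m_i\pi'_i\langle u'_i,u'_j\rangle\,\mathbf 1(j\in L_k).$$
Then $Q_kA\varphi^i=m_i\pi'_iu'_i=m_iQ_ka_i$. So $A\varphi^i=m_ia_i=u_i$, which proves (4.3). The entries of $\varphi^i$ are bounded by $\ell^4$. At most $2Dm_i$ of them are non-zero, and these have index $j\ge m_i/(2\ell^4)$. This gives (4.4). ∎

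### 4.2 Imitating a signal by outliers

Let $\hat\theta=\Psi(AY)$ have rank $D$. After replacing redundant rows we may assume that the matrix $A$ has rank $D$. Take $(m_i)$ and $T$ from Lemma 4.2, and call the index $i$ active if $m_i$ is active. Define
$$W_\beta=\sum_{i\in T\text{ active for }\beta}\big(\gamma_\beta(m_i)+(19+\nu)\log\ell\big).$$
Here the constant $\lambda>0$ in the definition of $a$ is arbitrary.

**4.3 Proposition.** *Grant (2.1) and Assumption 4.1. If $\Lambda(\hat\theta,F)\le e^a\ell^{-22}$, then uniformly in $\beta\in[\beta_0,\beta_1]$*
$$\mathbb P\big(W_\beta>r(\beta_1-\beta)\ell\big)\ge1-O(1/\ell).$$

*Proof.* Write $\Delta=\Delta_\beta$ and $\delta_i=\delta_\beta(m_i)$. Put $\theta=\ell^{-21}\Delta$ and $B=\{y\in\mathbb R^n:|\Psi(Ay)|>\theta/2\}$. We identify a function with its vector of values on the design. Since $0\in\mathcal G_{\beta_1}$, Markov's inequality gives
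$$\mathbb P(\varepsilon\in B)\le\frac2\ell\,n^{-r(\beta_1-\beta)},\qquad\mathbb P(g+\varepsilon\in B)\ge1-\frac2\ell\quad\text{if }g\in\mathcal G_\beta,\ g(0)=\theta. \tag{4.5}$$

*Step 1: a random signal.* Let $T$ be regular and let $S$ be its set of active indices. For $i\in T\setminus S$ put $t_i=\theta b_i$. For $i\in S$ draw $t_i$ independently and uniformly from $[-\ell^{-12}\delta_i,\ell^{-12}\delta_i]$. Inactive indices have $\delta_i>\Delta$, so $|t_i|\le\ell^{-12}\delta_i$ for all $i\in T$. All these variables are independent of the noise. Define
$$g=\theta\mathbf 1-\sum_{i\in T,\ m_i>n^{2\beta}}t_i\varphi^i,\qquad h=\sum_{i\in T,\ m_i\le n^{2\beta}}t_i\varphi^i,\qquad\omega=\sum_{i\in S}m_i(\theta b_i-t_i)e_i.$$
By (4.3), $Ag=A(h+\omega)$.

In the first sum $\delta_i=(m_i/n)^s$, so (4.4) gives $|g_j-\theta|\le D\ell^{-3}(j/n)^s$. Extended by the value $\theta$ off the design, $g$ belongs to $\mathcal G_\beta$. In the second sum $\delta_i=m_i^{-1/2}$, so $|h|\le D\ell^{-3}\le1/\ell$.

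The squared Hellinger distance between the laws of $\varepsilon$ and $\varepsilon+h$ is at most $\mathcal I|h|^2/4$. Their total variation distance is therefore $O(1/\ell)$. Membership of $y$ in $B$ depends only on $Ay$, so (4.5) implies
$$\mathbb P(T\text{ regular},\ \omega+\varepsilon\in B)\ge1-O(1/\ell). \tag{4.6}$$

*Step 2: the outliers contained in $F$.* Every active $i\in\{1,\dots,n\}$ satisfies $\Delta^{-2}\le m_i\le n$. For these indices put
$$R_i=\ell^2m_i\Delta,\qquad\chi_i=R_i^{-2}\ell^{-\nu-1}.$$
Then $1\le R_i\le\ell^2n$ and
$$\sum\chi_i\le\sum R_i^{-2}\le\ell^{-4}\sum m_i^{-1}\le\ell^{-2}. \tag{4.7}$$
Assumption 4.1 gives $f\ge\chi_i/(2R_i)$ on $[-R_i,R_i]$. So $F=(1-\chi_i)F_i+\chi_iH_i$, where $H_i$ is uniform on $[-R_i,R_i]$ and $F_i$ is a probability measure.

For a set $S$ of active indices, let $P_S$ be the product measure with factors $H_i$ on $S$, $F_i$ at the other active indices and $F$ elsewhere. Expanding the product and using (4.7), we find
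$$F^{\otimes n}\ge\frac12\sum_S\Big(\prod_{i\in S}\chi_i\Big)P_S. \tag{4.8}$$
Let $\varepsilon'\sim P_\emptyset$ be independent of $T$ and $(t_i)$. Let $\Omega$ be the event that $|\varepsilon'_i|\le R_i/2$ for all active $i$. By (4.7), the laws of $\varepsilon$ and $\varepsilon'$ are within $\ell^{-2}$ in total variation. Chebyshev's inequality then gives $\mathbb P(\Omega^c)\le5\ell^{-2}$. By (4.6), the event
$$\mathcal E=\{T\text{ regular},\ \omega+\varepsilon'\in B\}\cap\Omega$$
has probability at least $1-O(1/\ell)$.

*Step 3: change of measure.* Condition on a regular $T$. The law of $\omega+\varepsilon'$ restricted to $\Omega$ is a product of sub-probability measures. For $i\in S$ we have $|\omega_i|\le m_i\Delta\le R_i/2$. So the $i$-th factor is supported in $[-R_i,R_i]$, and its density is at most $\ell^{12}/(2m_i\delta_i)$. It is therefore bounded by $H_i$ times
$$\frac{\ell^{14}\Delta}{\delta_i}=m_i\chi_i\,\ell^{19+\nu}e^{\gamma_\beta(m_i)}.$$
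The other factors are bounded by those of $P_S$. Hence
$$\mathbb P(\mathcal E\mid T)\le e^{W_\beta}\Big(\prod_{i\in S}m_i\chi_i\Big)P_S(B).$$
When we average over $T$, the bound (4.2) cancels the factors $m_i$. With (4.8) and (4.5) this yields
$$\mathbb P\big(\mathcal E,\ W_\beta\le r(\beta_1-\beta)\ell\big)\le n^{r(\beta_1-\beta)}\sum_S\Big(\prod_{i\in S}\chi_i\Big)P_S(B)\le2n^{r(\beta_1-\beta)}\,\mathbb P(\varepsilon\in B)\le\frac4\ell.$$
Since $\mathbb P(\mathcal E)\ge1-O(1/\ell)$, the assertion follows. ∎

### 4.3 General result

The law of $T$ does not depend on $\beta$. The same $D$ indices must therefore serve all degrees of smoothness.

**4.4 Theorem.** *Let $D\to\infty$ with $D=o((\log n/\log\log n)^2)$, and let $F_0$ satisfy Assumption 4.1. With infima over all estimators of rank $D$, both*
$$\inf_{\hat\theta}\Lambda(\hat\theta,F_0)\qquad\text{and}\qquad\inf_{\hat\theta}\sup_{F\in\mathcal F}\Lambda(\hat\theta,F)$$
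*equal $n^{(\kappa+o(1))/\sqrt D}$, where $\kappa$ is given by (1.1).*

*Proof.* The upper bound follows from Theorem 3.3 on letting $\lambda\downarrow\kappa$ and $\zeta\downarrow0$.

For the lower bound let $0<\lambda<\kappa$, and suppose that $\Lambda(\hat\theta,F_0)\le e^a\ell^{-22}$ along a subsequence. Proposition 4.3 gives
$$\mathbb E\int_{\beta_0}^{\beta_1}v(\beta)W_\beta\,d\beta\ge(1-o(1))\kappa^2\ell.$$
A fixed $m$ is active only for $\beta$ in an interval of length $O(a/\ell)=o(1)$. Substitute $z=(\log m-2\beta\ell)/a$, so that $|d\beta|=a\,|dz|/(2\ell)$. On that interval $s$ and $v(\beta)$ vary by $o(1)$. By (2.2) and (2.3), uniformly in $m$,
$$\int_{\beta_0}^{\beta_1}v(\beta)\gamma_\beta(m)\,d\beta\le(1+o(1))\frac{a^2}\ell.$$
The term $(19+\nu)\log\ell$ adds $O(a\ell^{-1}\log\ell)=o(a^2/\ell)$ per index. Summing over the $D$ elements of $T$, we obtain
$$(1-o(1))\kappa^2\ell\le(1+o(1))Da^2/\ell=(1+o(1))\lambda^2\ell,$$
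a contradiction. So $\Lambda(\hat\theta,F_0)>e^a\ell^{-22}=n^{(\lambda-o(1))/\sqrt D}$ for large $n$. ∎

## 5 Specific procedures

### 5.1 Selection among local means

For local means, the benefit of using statistics beyond the base estimators can now be quantified.

**5.1 Corollary.** *Consider Example 1.1 with geometric windows and $N_0\le n^{\beta_0}$, so that $K\asymp\log n$.*

*(a) Under Assumption 4.1, every function $\hat\theta$ of $\tilde\theta_0,\dots,\tilde\theta_K$ satisfies*
$$\log\Lambda(\hat\theta,F)\ge(\kappa-o(1))\frac{\log n}{\sqrt K}\gtrsim\sqrt{\log n}.$$
*This remains true when $\mathcal G_\beta$ is restricted to functions with $|g(x)-g(y)|\le|x-y|^s$ for all $x,y$.*

*(b) For $r\le2$, some index $\hat k$ depending only on $\tilde\theta_0,\dots,\tilde\theta_K$ achieves $\sup_{F\in\mathcal F}\log\Lambda(\tilde\theta_{\hat k},F)\lesssim\sqrt{\log n}$.*

*(c) For $r\le2$, some index $\hat k$ depending on all the data gives $\tilde\theta_{\hat k}$ the $L^r$-risk $O((\log n/n)^\beta)$, uniformly in $\beta\in[\beta_0,\beta_1]$, $g\in\mathcal G_\beta$ and $F\in\mathcal F$.*

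*Proof.* (a) The first claim is Theorem 4.4. For the second, let $A$ compute the ring means and choose the objects of Lemma 4.2 directly. Let $T$ contain one independent uniform index from each ring. Let $m_i$ be the size of the ring containing $i$, with $m_i=\infty$ outside $U_K$, and let $b_i=1$.

For the ring $\{N+1,\dots,N+m\}$, let $\varphi^i$ be the symmetric tent function on $[N/n,(N+m+1)/n]$ whose values on the ring have mean one. Its height is at most $2$, it vanishes at zero, and its $s$-Hölder constant is at most $4(n/m)^s$. So (4.2)–(4.4) hold. The formula for $g$ in Proposition 4.3 now defines a function on $[0,1]$ with Hölder constant at most $4D\ell^{-12}\le1$. The rest of the proof is unchanged.

(b) For a grid point $\beta$, take the first $\lceil\sqrt\ell\rceil$ rings lying beyond the index $n^{2\beta}$. On $\mathcal G_\beta$, each of their means has mean squared error at most $e^{C\sqrt\ell}n^{-2\beta}$. The interval of half-length $e^{C'\sqrt\ell}n^{-\beta}$ around their median misses $\theta$ with probability at most $(2e^{(C/2-C')\sqrt\ell})^{\sqrt\ell}$. This is below $n^{-r}$ for large $C'$. Remark 3.4 provides an estimator $\bar\theta$ with price $e^{O(\sqrt\ell)}$.

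Select the $\tilde\theta_k$ nearest to $\bar\theta$. Then
$$|\tilde\theta_{\hat k}-\theta|\le2|\bar\theta-\theta|+\min_k|\tilde\theta_k-\theta|,$$
and the last term has $L^2$-norm $O(n^{-\beta})$.

(c) Use the same selection, with $\bar\theta$ taken from Theorem 5.2 below. ∎

The symmetric density given after Assumption 4.1 satisfies the hypotheses of Proposition 4.6 of RRC for $r\le2$. In that model their procedure pays only a logarithmic price with $O(\log n)$ local medians. By Theorem 4.4, no procedure built on $O(\log n)$ linear statistics can do so.

### 5.2 Attaining Lepski's rate

Theorem 4.4 implies that a polylogarithmic price requires $D\gtrsim(\log n/\log\log n)^2$. For Lepski's rate itself, the exact order of $D$ is as follows.

**5.2 Theorem.** *Estimators of rank $D=D_n$ with*
$$\sup_{F\in\mathcal F}\ \sup_{\beta_0\le\beta\le\beta_1}\ \sup_{g\in\mathcal G_\beta}\ (n/\log n)^\beta\,\mathbb E\big[|\hat\theta-\theta|^r\big]^{1/r}=O(1)$$
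*exist if and only if $\liminf D/(\log n)^2>0$.*

*Proof.* Sufficiency is a routine use of the median of means of Nemirovsky and Yudin (1983). Let $D\ge c\ell^2$. For each of the at most $\ell$ grid points $\beta$, take the means over the first $\lfloor c\ell\rfloor$ consecutive blocks of length $\lceil(n/\ell)^{2\beta}\rceil$. On $\mathcal G_\beta$, each has mean squared error at most $C^2(\ell/n)^{2\beta}$. Their median is farther than $C'(\ell/n)^\beta$ from $\theta$ with probability at most $(2C/C')^{\lfloor c\ell\rfloor}$, which is below $n^{-r}$ for large $C'$. Now apply Remark 3.4. Necessity is proved in Section 6.2. ∎

**5.3 Remark.** The lower bounds have the following limits of scope. They do not cover data-dependent matrices $A$ or selection among nonlinear base estimators. For general $A$ they use the pointwise classes $\mathcal G_\beta$, and we claim them for ordinary Hölder balls only in Corollary 5.1. The unfavourable noise law is fixed in Theorem 4.4, but depends on $n$ in Theorem 5.2.

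## 6 Appendix

### 6.1 Proof of Proposition 2.1

Let $k=\lfloor c_1\sqrt\ell\rfloor$ with a small constant $c_1>0$. Then $k<K$ and
$$k\log q_1\le\log N_k\le(1+o(1))\,k\log q_2.$$
Compare $g=\mathbf 1_{U_k}$ with the zero function. The ring means are independent, and those outside $U_k$ have the same law in both cases.

The mean of $m$ errors has the density
$$y\mapsto m\,\mathbb Ef(my-\varepsilon_1-\dots-\varepsilon_{m-1}),$$
which is at most $m\|f\|_\infty$. For $|y|\le H$, Chebyshev's inequality shows that it is at least $\frac34cm(1+(H+2)m)^{-\alpha}$.

The reciprocal ring sizes have a bounded sum. So we can fix $H$ such that, under $g$, the first $k+1$ ring means all lie in $[-H,H]$ with probability at least $3/4$. On this event the likelihood ratio of the ring means, for $g$ against zero, is at most $(CN_k^\alpha)^{k+1}$. This is below $n^{1/4}$ if $c_1$ is small.

If $\mathbb E_g|\hat\theta-1|>1/8$, the assertion holds for $g$, because $V_k(g)=0$ and $N_k\ge q_1^k$. Otherwise $\mathbb P_g(\hat\theta\ge1/2)\ge3/4$. Then $\mathbb P_0(\hat\theta\ge1/2)\ge n^{-1/4}/2$, and so $\mathbb E_0|\hat\theta|\ge n^{-1/4}/4$. Since $N_K\asymp n$, the assertion holds for the zero function. ∎

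### 6.2 Proof of necessity in Theorem 5.2

Suppose that along a subsequence $D=o(\ell^2)$, while the supremum in the theorem is at most some $C_0\ge1$. We may assume that $A$ has orthonormal rows. Its columns then satisfy $\sum_i|a_i|^2\le D$.

Fix a large constant $t\ge2$. For given $\beta$ put
$$\theta=4C_0(\ell/n)^\beta,\qquad g(y)=(\theta-y^s)_+,\qquad N=n\theta^{1/s},\qquad J=\{i:N/t<i\le N\}.$$
Then $g\in\mathcal G_\beta$, its values $g_i$ vanish for $i>N$, and $N\theta^2\le C_1\ell$ with $C_1=(4C_0)^{1/\beta_0}$. Since $N\asymp\ell(n/\ell)^{2\beta}$, there are $\gtrsim\ell$ values of $\beta$ in $[\beta_0,(\beta_0+\beta_1)/2]$ whose sets $J$ are disjoint. Choose one for which
$$\sum_{i\in J}|a_i|^2\lesssim D/\ell=o(\ell).$$

Put $R=t/\theta$ and $\chi=1/(4R^2)$. Let $\varepsilon_i=\xi_i+R\sigma_i$ with independent $\xi_i\sim N(0,1/2)$ and $\sigma_i\in\{-1,0,1\}$, where $\mathbb P(\sigma_i=1)=\mathbb P(\sigma_i=-1)=\chi$. This law belongs to $\mathcal F$. Let $P_g$ and $P_0$ be the laws of $AY$ under $g$ and under the zero function.

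By Markov's inequality, the event $\{|\hat\theta|>\theta/2\}$ has probability at least $1/2$ under $P_g$ and at most $(\ell/n)^{(\beta_1-\beta_0)/2}$ under $P_0$. The Kullback–Leibler divergence therefore satisfies
$$\mathrm{KL}(P_g,P_0)\ge(\beta_1-\beta_0)\ell/5. \tag{6.1}$$

For an upper bound we replace $g$ by random spikes, as in Maurey's empirical method (Pisier 1981). Independently for $i\in J$, obtain $\sigma'_i$ from $\sigma_i$ by randomly changing $0$ to $1$, in such a way that $\sigma'_i-\sigma_i$ is Bernoulli with parameter
$$p_i=g_i/R\le t/R^2=4t\chi.$$
For $i\notin J$ let $\sigma'_i=\sigma_i$. Compare the joint law of $(\sigma',A(g+R\sigma+\xi))$ with that of $(\sigma,A(R\sigma+\xi))$. Data processing, the chain rule and convexity give
$$\mathrm{KL}(P_g,P_0)\le\sum_{i\in J}(\chi+p_i)\log(1+p_i/\chi)+\mathbb E\big|A\big(g-R(\sigma'-\sigma)\big)\big|^2.$$
The first term is at most $5tN\chi\log(5t)\le2C_1\ell\,t^{-1}\log(5t)$. In the second term, the coordinates in $J$ are independent and centred, with variances at most $R^2p_i\le t$. So that term is at most
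$$\sum_{i\le N/t}g_i^2+t\sum_{i\in J}|a_i|^2\le C_1\ell/t+o(\ell).$$
For $t$ large enough these bounds contradict (6.1). ∎
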